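# Nearly Optimal Tests of $M$ Null Distributions from Sublinearly Many Draws: An Algorithm and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much simulation is needed to test $M$ null distributions against one alternative with nearly maximal power. At a fixed level and accuracy, the stochastic mirror descent routine of Aradillas Fernández et al. (2025) uses on the order of $M\ln M$ draws. We ask how far this can be reduced if the test only has to be run on the data set at hand. A query returns a draw from a null or from the alternative, together with all $M+1$ densities at that draw. For fixed $\alpha\le 1/2$ and $\epsilon>0$, we construct a test that makes $O(M^{1-\delta})$ queries in expectation, for some $\delta>0$. With the simulation counted as part of its randomization, it has level $\alpha$ and power within $\epsilon$ of the maximum. We then prove that, in the worst case, $\delta$ must be exponentially small in $1/\epsilon$, even for procedures that only estimate the maximal power. For fixed $\alpha$ and small $\epsilon$, the best $\delta$ has $\ln(1/\delta)$ between constant multiples of $1/\epsilon$ and $(1/\epsilon)\ln(1/\epsilon)$.

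## 1 Introduction

Suppose that an observation $Y$ is to be used to test

$$
\mathbf H_0: Y\sim F_m \text{ for some } m\in\{1,\dots,M\}\qquad\text{vs.}\qquad \mathbf H_1: Y\sim G. \tag{1}
$$

Problems of this form arise when a nuisance parameter is placed on a grid (Elliott, Müller, and Watson, 2015). The usual approach approximates a least-favorable distribution by simulation and builds a test from it. Aradillas Fernández, Blanchet, Montiel Olea, Qiu, Stoye, and Tan (2025), henceforth ABMQST, give finite-iteration guarantees for a stochastic mirror descent version of this approach. Their routine runs for order $\ln(M)/(\alpha\epsilon)^2$ iterations, and every iteration draws at least once from every null.

ABMQST also point out that a user typically needs the decision at one data set, and not the whole test. They use this to stop at a random iteration, which halves the expected cost. We ask how much more the observation can save. Must a nearly optimal test draw from each null at all? If not, could $\ln M$ or $\sqrt M$ draws be enough?

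Our first result (Theorem 1) shows that most nulls never need to be sampled. For fixed $\alpha\le1/2$ and $\epsilon$, there is a level-$\alpha$ test with power within $\epsilon$ of the maximum whose expected number of draws is $O(M^{1-\delta})$, with $\delta=\delta(\alpha,\epsilon)>0$. No smoothness or bound on likelihood ratios is assumed. The procedure needs to sample from $G$ as well as from the nulls, and to evaluate the densities. As with a classical Monte Carlo test, its level and power are averages over its own simulation. It does not compute a least-favorable distribution, which can require order $M$ queries.

Our second result (Theorem 2) shows that the saving is necessarily tiny. For fixed $\epsilon\le 1/40$, every procedure needs, in the worst case,

$$
M^{\,1-(5/6)^{\lfloor 1/(40\epsilon)\rfloor}-o(1)}
$$

queries. This holds even if it only estimates the maximal power, and even if it may evaluate all densities at points of its choice. In particular, no method has a cost of the form $C(\alpha,\epsilon)M^{0.99}$ for all $\epsilon$.

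Together, the results identify the cost as

$$
M^{\,1-\exp(-\widetilde\Theta(1/\epsilon))},
$$

where $\alpha$ is fixed, $M\to\infty$ before $\epsilon\to0$, and the tilde hides a factor of order $\ln(1/\epsilon)$. The exponent of $M$ in ABMQST can therefore be lowered, but only by an amount exponentially small in $1/\epsilon$.

**Related Literature:** The linear programming treatment of (1) goes back to Krafft and Witting (1967). Dufour (2006) studies Monte Carlo tests with nuisance parameters. Zhao (2026) bounds the simulation budget needed to calibrate a *given* statistic with high probability. We know of no earlier sublinear bound for nearly most powerful tests.

The closest results concern sublinear algorithms for maximum matching. Bhattacharya, Kiss, and Saranurak (2023) estimate the matching size of an $n$-vertex graph within $\epsilon n$ using $n^{2-\Omega_\epsilon(1)}$ adjacency-matrix queries. Behnezhad, Roghani, and Rubinstein (2024) show that for every $\delta$ there is an $\epsilon$ for which $\Omega(n^{2-\delta})$ adjacency-list queries are needed. Those theorems do not give matching rates for $\delta$ in terms of $\epsilon$. For bipartite graphs of maximum degree $\Delta$, Cohen and Roghani (2026) obtain $\Delta^{O(1/\epsilon)}$ queries, matching a lower bound of Behnezhad, Roghani, and Rubinstein (2023). In all these problems a variable enters two constraints. In (1), a sample point may enter all $M$ constraints with arbitrary coefficients, and one query reveals all of them.

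We borrow several techniques. The upper bound uses multiplicative updates (Arora, Hazan, and Kale, 2012) and the random stopping of ABMQST. It simulates an iterative algorithm locally (Parnas and Ron, 2007; Nguyen and Onak, 2008; Yoshida, Yamamoto, and Ito, 2009; for packing programs, Kuhn, Moscibroda, and Wattenhofer, 2016). It also discards one random band of scales, in the spirit of Baker (1994). The lower bound shares the idea of recursive hiding with Behnezhad, Roghani, and Rubinstein (2024). Its construction is different, and combines secret sharing (Shamir, 1979) with the spreading of symbols along an expander (Alon, Edmonds, and Luby, 1995).

**Outline:** Section 2 defines the query model. Section 3 presents the algorithm and the lower bound. Section 4 gives an example that separates running a test from computing a least-favorable distribution. Section 5 concludes. Appendix A contains the main proofs, and Appendix B contains three supporting lemmas.

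## 2 Notation and Statement of the Problem

### 2.1 The Hypothesis Testing Problem

Let $M\ge2$, and let $F_1,\dots,F_M,G$ have densities $f_1,\dots,f_M,g$ with respect to a $\sigma$-finite measure $\nu$ on $\mathcal Y$. Throughout, $\alpha\in(0,1/2]$. A test is a measurable map $\varphi:\mathcal Y\to[0,1]$. Its power is $\pi(\varphi)\equiv\int\varphi g\,d\nu$. It has level $\alpha$ if $\int\varphi f_m\,d\nu\le\alpha$ for every $m$. The maximal power is

$$
\bar v\equiv\sup\{\pi(\varphi):\varphi\text{ has level }\alpha\}.
$$

### 2.2 Queries and Two Computational Tasks

A procedure knows $\mathcal Y,\nu,M,\alpha,\epsilon$ and learns about the densities through *queries*. In one query it either requests a fresh draw from one of $F_1,\dots,F_M,G$, or names a point of $\mathcal Y$. It receives the point and all $M+1$ density values there. Queries may be adaptive and randomized.

**Definition 1.** A procedure *runs an $\epsilon$-optimal test* if it has the following property for every problem (1) on $\mathcal Y$. Given data $y$ and the densities at $y$, it rejects with some probability $\varphi(y)$, where $\varphi$ has level $\alpha$ and $\pi(\varphi)\ge\bar v-\epsilon$.

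**Definition 2.** A procedure *estimates the maximal power* if, for every problem (1) on $\mathcal Y$, it returns $\hat v$ with $\Pr(|\hat v-\bar v|\le\epsilon)\ge2/3$.

The cost of a procedure is its expected number of queries, maximized over problems and, in Definition 1, over $y$. Let $N_{\rm test}(M,\alpha,\epsilon)$ and $N_{\rm val}(M,\alpha,\epsilon)$ be the infimal costs of the two tasks on the worst sample space. Estimation is the easier task.

**Lemma 1.** $N_{\rm val}(M,\alpha,\epsilon)\le\lceil 3/\epsilon^2\rceil\,\big(1+N_{\rm test}(M,\alpha,\epsilon)\big)$.

*Proof.* See Section A.1 of Appendix A.

**Remark 1.** ABMQST allow size $\alpha(1+\epsilon)$. Dividing such a test by $1+\epsilon$ restores level $\alpha$ and costs at most $\epsilon$ in power. That relaxation therefore changes our bounds only by replacing $\epsilon$ with $2\epsilon$.

## 3 Main Results

### 3.1 A Test That Uses Sublinearly Many Draws

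Put $k\equiv\lceil10/(\alpha\epsilon)\rceil$ and $\beta\equiv1/k$. Where $g>0$, let $r_m\equiv f_m/g$. We only ever reject on

$$
\mathcal Y_0\equiv\Big\{y: g(y)>0,\ \textstyle\sum_m r_m(y)\le kM\Big\}.
$$

Define scales

$$
D_0\equiv M^{k^{-3k}},\qquad D_{j+1}\equiv D_j^{\,k^3},\qquad\text{so that } D_k=M.
$$

For a given $j\in\{0,\dots,k-1\}$, write $D\equiv D_j$ and $H\equiv M/D_{j+1}\geq 1$. At $y\in\mathcal Y_0$, call null $m$ *small* if $r_m(y)\le H$, *large* if $r_m(y)>M/D$, and *intermediate* otherwise. Let

$$
s_m\equiv r_m\mathbf 1\{m\text{ small}\},\qquad w_m\equiv r_m\mathbf 1\{m\text{ small or large}\},
$$

with both equal to zero outside $\mathcal Y_0$. The corresponding parts of the Type I error are

$$
S_m(\varphi)\equiv\int\varphi s_mg\,d\nu,\qquad W_m(\varphi)\equiv\int\varphi w_mg\,d\nu .
$$

Each range of ratios is handled differently.

- Small ratios are controlled for all nulls at once by importance sampling, with about $H\ln M$ draws from $G$.
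- Large ratios only need multipliers of order $D/M$. These can be simulated locally at a cost polynomial in $D$, which is much less than $M/H$.
- Intermediate ratios are ignored. Each pair $(m,y)$ is intermediate for at most one $j$, so choosing $j$ at random adds at most $\beta$ to the size.

We begin with the local routine. Fix $\mu\in\mathbb R^M_+$, and set $c\equiv k^2D/M$ and $T\equiv\lceil k^2\ln(k^2D)\rceil$. Starting from $p_{1,m}=1/M$, define for $t=1,\dots,T$

$$
\begin{aligned}
\kappa_{t,m}&\equiv\mathbb E\,p_{t,m},\\
\varphi^\mu_t(y)&\equiv\mathbf 1\{y\in\mathcal Y_0\}\,\Pr\Big\{\mathrm{Poisson}\big(k^2\kappa_t^\top w(y)\big)<k^2\big(1-\mu^\top s(y)\big)\Big\},\\
p_{t+1,m}&\equiv\min\big\{c,\ p_{t,m}[1+\beta(z_{t,m}-\alpha)]\big\},
\end{aligned}\tag{2}
$$

where the $z_{t,m}$ are independent Bernoulli variables with means $W_m(\varphi^\mu_t)$.

The test $\varphi_t^\mu$ is a smoothed Neyman–Pearson test. The vectors $\kappa_t$ are deterministic and are never computed. Even so, the test can be run exactly.

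**Lemma 2.** There is a routine $\mathrm{Bit}(\mu,t,y)$ that returns $1$ with probability $\varphi_t^\mu(y)$ and $0$ otherwise. Its expected number of draws is at most $(9k^2)^{t-1}-1$.

*Proof.* See Section A.2 of Appendix A.

Every call to a routine below uses fresh randomness.

> **Algorithm 1:** $\mathrm{Base}(y)$, for a given $j$.
>
> 1. Set $\gamma\equiv\beta/(2H)$, $I\equiv\lceil2k^2H\ln(M/\alpha)\rceil$, and $\mu_{1,m}\equiv1/M$. Draw $i^*$ uniformly from $\{1,\dots,I\}$.
> 2. For $i=1,\dots,i^*-1$, draw $Y_i\sim G$ and a uniform $t_i\in\{1,\dots,T\}$. Let $X_i\equiv\mathrm{Bit}(\mu_i,t_i,Y_i)$, and for every $m$ set
> $$\mu_{i+1,m}\equiv\mu_{i,m}\big[1+\gamma\big(X_is_m(Y_i)-\alpha\big)\big].$$
> 3. Draw a uniform $t\in\{1,\dots,T\}$ and return $\mathrm{Bit}(\mu_{i^*},t,y)$.

The cap $c$ may leave a few nulls with too high a Type I error. The final algorithm checks for this among the nulls that are large at the data.

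> **Algorithm 2:** The test at data $y$.
>
> 1. If $y\notin\mathcal Y_0$, accept. Otherwise accept with probability $6\beta/(\alpha+6\beta)$, and continue with the remaining probability.
> 2. Draw $j$ uniformly from $\{0,\dots,k-1\}$, and use it in all calls below.
> 3. For each $m$ that is large at $y$, average $\mathrm{Base}(Y)\mathbf 1\{w_m(Y)>0\}$ over $\lceil k^4D\rceil$ draws $Y\sim F_m$. If any of these averages exceeds $\alpha+4\beta$, accept.
> 4. Otherwise, reject if and only if $\mathrm{Base}(y)=1$.

**Theorem 1.** Let $\alpha\in(0,1/2]$, $\epsilon\in(0,1)$, and $k=\lceil10/(\alpha\epsilon)\rceil$. Algorithm 2 runs an $\epsilon$-optimal test. For every problem (1) and every $y$, its expected number of draws is at most

$$
C_1\,M^{\,1-k^{-3k}},
$$

where $C_1$ depends only on $\alpha$ and $\epsilon$.

*Proof.* See Section A.3 of Appendix A.

### 3.2 A Lower Bound for All Procedures

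Algorithm 2 uses of order $1/\epsilon$ scales, each a power of the previous one. This is why its saving in the exponent is exponentially small. The next theorem shows that this loss cannot be avoided.

**Theorem 2.** Let $\alpha\in(0,1/2]$, $\epsilon\in(0,1/40]$, and $J\equiv\lfloor1/(40\epsilon)\rfloor$. There are $C_2>0$ and $M_0$, depending only on $\epsilon$, such that for all $M\ge M_0$,

$$
\min\{N_{\rm val}(M,\alpha,\epsilon),\,N_{\rm test}(M,\alpha,\epsilon)\}\ \ge\ C_2\,\frac{M^{\,1-(5/6)^J}}{(\ln M)^{4J+1}}.
$$

The bound already holds on a known finite sample space.

*Proof.* See Section A.4 of Appendix A.

The proof encodes one hidden bit through $J$ stages of random encoding. Ignoring logarithms, if reading the bit takes $M^{1-a}$ queries before a stage, it takes $M^{1-5a/6}$ queries afterward. The densities depend only on the final codeword.

The nulls represent local decoding rules. Their size constraints carry the hidden bit back through all the stages, so that it moves $\bar v$ by order $1/J$. The main point is that this effect decays like $1/J$ and not geometrically. This is what allows $J$ to be of order $1/\epsilon$.

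### 3.3 The Exponent of $M$

Lemma 1 and the two theorems give the following statement.

**Corollary 1.** Fix $\alpha\in(0,1/2]$ and $\epsilon\in(0,1/40]$, and let $N$ be either $N_{\rm test}$ or $N_{\rm val}$. As $M\to\infty$, every limit point $\delta$ of $1-\ln N/\ln M$ satisfies

$$
\ln(6/5)\Big\lfloor\frac1{40\epsilon}\Big\rfloor\ \le\ \ln\frac1\delta\ \le\ 3\Big\lceil\frac{10}{\alpha\epsilon}\Big\rceil\ln\Big\lceil\frac{10}{\alpha\epsilon}\Big\rceil .
$$

**Remark 2.** These are worst-case, asymptotic statements. The constant $C_1$ is enormous, and we do not recommend Algorithm 2 for applications. The hard problems in Theorem 2 are purpose-built, and smooth parametric families may be much cheaper. We count queries, each of which involves $M+1$ density evaluations. Finally, Theorem 1 does not assert validity conditional on one realization of the simulation.

## 4 Illustrative Example

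An elementary example shows why a sublinear procedure cannot begin by computing a least-favorable distribution. Let $\mathcal Y=\{1,\dots,M\}\times\{0,1\}$, with counting measure. For unknown bits $b_1,\dots,b_M$, set

$$
g(m,1)=1/M,\qquad f_m(m,1)=2\alpha b_m,\qquad f_m(m,0)=1-2\alpha b_m,
$$

and let all other values be zero.

*Running the test.* The most powerful test rejects at $(m,1)$ with probability $1-b_m/2$. The densities at the data reveal $b_m$, so no query is needed.

*Computing a least-favorable distribution.* ABMQST call a probability vector $\lambda$ $\epsilon$-least favorable if some positive multiple $\kappa$ of it satisfies $f(\kappa)\le\bar v+\epsilon$, where

$$
f(\kappa)=\int\Big(g-\sum_m\kappa_mf_m\Big)_+d\nu+\alpha\sum_m\kappa_m .
$$

In the example,

$$
f(\kappa)-\bar v=\frac1{2M}\sum_m|2\alpha M\kappa_m-b_m| .
$$

Hence one of the at most $M+1$ binary vectors obtained by thresholding an $\epsilon$-least favorable $\lambda$ differs from $b$ in at most $4\epsilon M$ places.

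Each query reveals one bit. If $b$ is uniform and at most $M/2$ queries are made, at least $M/2$ bits remain uniform given the output. For $\epsilon\le1/40$, Hoeffding's inequality then bounds the probability of success by $(M+1)e^{-0.09M}$.

## 5 Conclusion

At a fixed level and accuracy, a nearly optimal test of $M$ nulls can be run with a number of draws that is a power of $M$ strictly below one. The same is true of estimating the maximal power. In the worst case, the gap between that power and one is exponentially small in $1/\epsilon$. We have not closed the factor $\ln(1/\epsilon)$ in Corollary 1, nor determined the dependence of the exponent on $\alpha$.

## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 1

Run an $\epsilon$-optimal test independently on $\lceil3/\epsilon^2\rceil$ draws from $G$. Let $\hat\pi$ be the rejection frequency. By Chebyshev's inequality, $|\hat\pi-\pi(\varphi)|\le\epsilon/2$ with probability at least $2/3$. Since $\pi(\varphi)\in[\bar v-\epsilon,\bar v]$, we may take $\hat v=\hat\pi+\epsilon/2$. ∎

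### A.2 Proof of Lemma 2

We construct the routine by induction on $t$. If $y\notin\mathcal Y_0$, return $0$.

Otherwise, generate a Poisson process of *particles* $(m,v)$ on $\{1,\dots,M\}\times[0,c]$, with intensity $k^2w_m(y)\,dv$. This needs no draws. Attach to each particle an independent copy $(p_1,\dots,p_t)$ of the path $(p_{1,m},\dots,p_{t,m})$ in (2).

By the marking theorem, the number $Q$ of particles with $v\le p_t$ is Poisson with mean $k^2\kappa_t^\top w(y)$. It therefore suffices to return

$$
\mathbf 1\{Q<k^2(1-\mu^\top s(y))\}.
$$

We generate only the parts of the paths needed to evaluate this indicator. Note that $p_{\tau+1}/p_\tau\in[1/2,2]$. At stage $\tau<t$, call a particle *sure* if $v\le2^{-(t-\tau)}p_\tau$, and *live* if $v\le2^{t-\tau}p_\tau$. A sure particle is live and contributes to $Q$. A particle that is not live never becomes live again and does not contribute.

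For $\tau=1,\dots,t-1$, do the following.

- If at least $k^2$ particles are sure, return $0$. This is correct, because then $Q\ge k^2\geq k^2(1-\mu^\top s(y))$.
- Otherwise, advance each live particle $(m,v)$ by one step. To do so, draw $Y\sim F_m$ and use $z=\mathrm{Bit}(\mu,\tau,Y)\mathbf 1\{w_m(Y)>0\}$. By induction, this is Bernoulli with mean $W_m(\varphi^\mu_\tau)$.

If the routine has not stopped, $Q$ is now known.

To bound the cost, consider the process with all paths generated. At stage $\tau$, the number $Q_\tau$ of sure particles is Poisson with mean $\sigma=k^22^{-(t-\tau)}\kappa_\tau^\top w(y)$. The number of live particles that are not sure is an independent Poisson variable with mean at most $(4^{t-\tau}-1)\sigma$. Also,

$$
\sigma\Pr(Q_\tau<k^2)=\mathbb E\big[Q_\tau\mathbf 1\{Q_\tau\le k^2\}\big]\le k^2 .
$$

So the expected number of particles advanced at stage $\tau$ is at most $k^2+(4^{t-\tau}-1)k^2=4^{t-\tau}k^2$.

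Let $\chi_t$ be one plus the supremum over $y$ of the expected number of draws of $\mathrm{Bit}(\mu,t,y)$. Given the past, each advance at stage $\tau$ costs at most $\chi_\tau$ in expectation. Thus $\chi_1=1$ and

$$
\chi_t\le1+\sum_{\tau<t}4^{t-\tau}k^2\chi_\tau .
$$

If $\chi_\tau\le(9k^2)^{\tau-1}$ for all $\tau<t$, then the sum is at most $\frac45(9k^2)^{t-1}$. Hence $\chi_t\le(9k^2)^{t-1}$. ∎

### A.3 Proof of Theorem 1

Note that $k\ge20$. The index $j$ is fixed in Steps 1–3.

**Step 1: The local routine.** If $\varphi$ has level $\alpha$, then

$$
\int_{\mathcal Y\setminus\mathcal Y_0}\varphi g\,d\nu\le\frac1{kM}\sum_m\int\varphi f_m\,d\nu\le\beta .
$$

So level-$\alpha$ tests that vanish outside $\mathcal Y_0$ have supremal power at least $\bar v-\beta$. Let $\varphi^\circ$ be any such test. Apply Lemma 4 with $u=1-\mu^\top s(y)$ and $x=\kappa_t^\top w(y)$. It gives

$$
\begin{aligned}
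\int\varphi_t^\mu\,(1-\mu^\top s-\kappa_t^\top w)\,g\,d\nu&\ge\int\varphi^\circ(1-\mu^\top s-\kappa_t^\top w)\,g\,d\nu-2\beta\\
&\ge\pi(\varphi^\circ)-\alpha\|\mu\|_1-\alpha\|\kappa_t\|_1-2\beta .
\end{aligned}
$$

Taking the supremum over $\varphi^\circ$ and rearranging,

$$
\pi(\varphi_t^\mu)\ge\bar v-3\beta+\sum_m\mu_m\big[S_m(\varphi^\mu_t)-\alpha\big]+\sum_m\kappa_{t,m}\big[W_m(\varphi_t^\mu)-\alpha\big].\tag{3}
$$

By independence, the $m$-th term of the last sum equals $\mathbb E[p_{t,m}(z_{t,m}-\alpha)]$.

Let $\varphi^\mu\equiv T^{-1}\sum_t\varphi_t^\mu$. Apply Lemma 3 with $V=1$ to each path in (2), and average (3) over $t$. We obtain numbers $\rho_m(\mu)\ge0$ such that

$$
\begin{aligned}
W_m(\varphi^\mu)&\le\alpha+2\beta+\rho_m(\mu),\\
\pi(\varphi^\mu)&\ge\bar v-4\beta+\sum_m\mu_m\big[S_m(\varphi^\mu)-\alpha\big]+c\sum_m\rho_m(\mu).
\end{aligned}\tag{4}
$$

**Step 2: Algorithm 1.** For the analysis, continue the updates through $i=I$. Then $\mathrm{Base}(y)$ returns $1$ with probability

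$$
\psi(y)\equiv I^{-1}\sum_i\mathbb E\,\varphi^{\mu_i}(y).
$$

Put $\tilde z_{i,m}\equiv X_is_m(Y_i)\in[0,H]$. We have $\mathbb E[\tilde z_{i,m}\mid\mu_i]=S_m(\varphi^{\mu_i})\le1$. It follows that $\mathbb E(\tilde z_{i,m}-\alpha)^2\le H+1\le2H$.

The event $X_i=1$ requires $\mu_i^\top s(Y_i)<1$. Therefore $\mu_{i+1,m}\le(1-\gamma\alpha)\mu_{i,m}+\gamma$, and by induction $\mu_{i,m}\le1/\alpha$. So Lemma 3 applies with $V=2H$ and a cap $1/\alpha$ that never binds. It gives

$$
S_m(\psi)\le\alpha+2\beta,\qquad \frac1I\sum_i\mathbb E\Big[\mu_{i,m}\big(S_m(\varphi^{\mu_i})-\alpha\big)\Big]\ge-\frac\beta M .\tag{5}
$$

Set $\bar\rho_m\equiv I^{-1}\sum_i\mathbb E\rho_m(\mu_i)$. Averaging (4) and using (5),

$$
W_m(\psi)\le\alpha+2\beta+\bar\rho_m,\qquad \pi(\psi)\ge\bar v-5\beta+c\sum_m\bar\rho_m .\tag{6}
$$

Since $\pi(\psi)\le1$, it follows that $c\sum_m\bar\rho_m\le2$.

**Step 3: The check.** Let $\psi_j$ be the test implemented by lines 3 and 4 of Algorithm 2. It equals $\psi$ times the probability of passing line 3.

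The average computed for null $m$ has mean $W_m(\psi)$. By Chebyshev's inequality, it errs by more than $\beta$ with probability at most $\beta^2/D$. At any $y\in\mathcal Y_0$, at most $kD$ nulls are large. So with probability at least $1-\beta$, all the averages are accurate to within $\beta$.

*Power.* Call $m$ *overloaded* if $W_m(\psi)>\alpha+3\beta$. By (6), this forces $\bar\rho_m>\beta$. Hence at most $2k/c=2\beta M/D$ nulls are overloaded. By Markov's inequality, each null is large on a set of $G$-probability at most $D/M$.

Outside a set of $G$-probability $2\beta$, then, no large null is overloaded. There, line 3 is passed with probability at least $1-\beta$. Consequently

$$
\pi(\psi_j)\ge\pi(\psi)-3\beta\ge\bar v-8\beta .
$$

*Size.* If $W_m(\psi)\le\alpha+5\beta$, then also $W_m(\psi_j)\le\alpha+5\beta$. Otherwise, wherever $m$ is large, line 3 is passed with probability at most $\beta$. In that case (5) gives $W_m(\psi_j)\le S_m(\psi)+\beta\le\alpha+3\beta$. In both cases,

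$$
\int\psi_jf_m\,d\nu\le\alpha+5\beta+F_m\big\{y\in\mathcal Y_0: M/D_{j+1}<r_m(y)\le M/D_j\big\}.\tag{7}
$$

**Step 4: Averaging over scales.** The sets in (7) are disjoint across $j$. So $k^{-1}\sum_j\psi_j$ has size at most $\alpha+6\beta$. Line 1 multiplies this test by $\alpha/(\alpha+6\beta)$. The result has level $\alpha$, and its power is at least

$$
\bar v-8\beta-6\beta/\alpha\ \ge\ \bar v-10\beta/\alpha\ \ge\ \bar v-\epsilon .
$$

**Step 5: Cost.** Implied constants depend only on $\alpha$ and $\epsilon$. Let $a\equiv k^2\ln(9k^2)$. By Lemma 2, a call to Bit costs at most $(9k^2)^{T-1}\le(k^2D)^a$ draws in expectation. A call to Base therefore costs $O(D^aH\ln M)$.

Algorithm 2 makes $O(D^2)$ calls to Base, with at most one further draw for each. Since $H=MD^{-k^3}$ and $k^3\ge a+4$, the total is $O(MD^{-2}\ln M)$. Finally, $D\ge M^{k^{-3k}}$, so this is $O(M^{1-k^{-3k}})$. ∎

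### A.4 Proof of Theorem 2

By Lemma 1, it suffices to bound $N_{\rm val}$. Notation introduced here is independent of Section 3.1.

Put $L\equiv2J$ and $\theta\equiv5/6$. Let $q$ be the least power of two with $q\ge8L$. Let $d$ be the least power of two with $d\ge6q\ln M$. For $j=1,\dots,J$, define:

- $h_j$, the largest power of two not exceeding $M^{\theta^{j-1}/3}$;
- $B_j$, the largest power of two not exceeding $M/(d^2h_j)$;
- $n_j\equiv M^{1-\theta^j}/d^{4j}$, with $n_0\equiv1$.

We take $M$ large in terms of $J$. Then $d\le h_j\le B_j$, $n_j\ge1$, $2Jq^2<d$, and $d^2B_{j-1}\le B_j$ for $j\ge2$. Between powers of two, these inequalities imply divisibility.

**Step 1: Encoding a bit.** A *word* is a vector over the field $\mathbb F_q$. Fix $\zeta_1,\dots,\zeta_d\in\mathbb F_q$ in which every field element appears $d/q$ times. To *share* a symbol $x$, draw a fresh uniform $\tau\in\mathbb F_q$ and form the $d$ *shares* $\tau+\zeta_ix$. Any one share is uniform and independent of $x$. One share together with $x$ determines the others.

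Start from a word $x^L$ of length one, equal to $0$ or $1$. We build $x^{L-1},\dots,x^0$ in $J$ stages. Stage $j$ takes the current word and produces the next two, as follows. Write $h=h_j$, $B=B_j$, and $s\equiv n_{j-1}/d^3$.

*Spreading.* Repeat every symbol of the current word equally often, to obtain $B$ *copies* in total. Share each copy. The $dB$ shares form the next word.

Divide its positions into *blocks* of size $h$ using the fixed arrangement of Lemma 5. This arrangement has the following property.

> **(E)** For any collection of at most $s$ blocks, fewer than $n_{j-1}$ copies have two or more shares in the collection.

*Hiding.* Label the $h$ *slots* of each block by the field $\mathbb F_h$, and fix distinct $\xi_1,\dots,\xi_d\in\mathbb F_h$. For each block, draw an independent uniform *slope* $\sigma\in\mathbb F_h$. Share the symbol in each slot $v$, and place its $i$-th share at position $(\text{block},\,i,\,v+\xi_i\sigma)$. The result has length $d^2B$ and is the output of the stage.

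**Step 2: Decoding rules.** A *rule at level* $\ell<L$ has $d$ *inputs* and one *output*. The inputs are distinct positions of $x^\ell$, each with a proposed symbol. The output is a position of $x^{\ell+1}$ with a proposed symbol. An input or output is *correct* if its proposed symbol is the actual one. We use the following rules, which do not depend on the realized words.

- *For a spreading step*, there is one rule for each copy and each $(\tau,x)\in\mathbb F_q^2$. It proposes $\tau+\zeta_ix$ at the $i$-th share of that copy. Its output proposes $x$ at the position that was copied.
- *For a hiding step*, there is one rule for each block, each slot $v$, each $\sigma'\in\mathbb F_h$, and each $(\tau,x)\in\mathbb F_q^2$. It proposes $\tau+\zeta_ix$ at $(\text{block},i,v+\xi_i\sigma')$. Its output proposes $x$ at slot $v$.

Stage $j$ has $q^2B(1+dh)\le2q^2M/d$ rules, so there are fewer than $M$ rules in all. They have two properties.

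> **(R1)** At each level $\ell$, some family of rules has all inputs and outputs correct, has input positions that partition the positions of $x^\ell$, and has outputs that cover each position of $x^{\ell+1}$ equally often.
>
> **(R2)** For either value of $x^L$, the following holds with probability at least $1-1/M$: every rule with an incorrect output has at most $2d/q$ correct inputs.

For (R1), take the rules with the true slope and the true $(\tau,x)$.

For (R2), first consider a spreading rule, or a hiding rule with the true slope. Suppose it proposes $(\tau,x)$, while the truth is $(\tau^*,x^*)$ with $x^*\ne x$. Input $i$ is correct only if $\zeta_i=(\tau^*-\tau)/(x-x^*)$. This holds for exactly $d/q$ indices.

Next consider a hiding rule with $\sigma'\ne\sigma$. Its $i$-th input position holds a share of slot $v+\xi_i(\sigma'-\sigma)$, and these $d$ slots are distinct. Given the slopes and the word being hidden, the $d$ symbols are therefore independent and uniform. By the Chernoff bound, more than $2d/q$ inputs are correct with probability at most $e^{-d/(3q)}\le M^{-2}$. A union bound gives (R2).

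**Step 3: The bit is hard to read.** Consider a randomized *reader* that adaptively inspects fewer than $n_j$ symbols of the output of stage $j$ and then answers $0$ or $1$. Let $\Delta_j$ be the supremum, over such readers, of the difference between the probabilities of answering $1$ under $x^L=0$ and under $x^L=1$. For $j=0$ the word is $x^L$ itself and nothing may be read, so $\Delta_0=0$. We claim that

$$
\Delta_j\le\Delta_{j-1}+10/d .\tag{8}
$$

We simulate the reader using access to the input of stage $j$. We may assume that it never repeats a position. The simulator draws all slopes itself. A block is *opened* when the reader first requests a second share of one of its slots.

Requests to a block that stays unopened are answered with fresh uniform symbols. On opening a block, the simulator obtains the block's $h$ symbols in the spread word. It then fills in all remaining shares of that block from their conditional law.

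The simulator obtains a symbol of the spread word as follows. If this is the first share of its copy to be needed, it uses a fresh uniform symbol. Otherwise, it reads the copied symbol from the input of the stage and computes the share. By the two properties of sharing in Step 1, the simulation is exact.

We now bound the number of openings. Two distinct positions $(i,v)$ and $(i',v')$ of a block hold shares of the same slot exactly when

$$
i\ne i'\quad\text{and}\quad\sigma=(v-v')/(\xi_i-\xi_{i'}).
$$

Condition on the history of requests, answers, and openings. Consider an unopened block that has received $a$ requests. Its slope has affected the history only through the fact that the block is unopened. So the slope is uniform outside a set of at most $a^2/2$ values.

A new request opens the block for at most $a$ of the remaining values. If $a<\sqrt h$, this has probability at most $2/\sqrt h$. Moreover, at most $n_j/\sqrt h$ blocks ever receive $\sqrt h$ or more requests. Since $\theta^j+\theta^{j-1}/6=\theta^{j-1}$, the expected number of openings is at most

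$$
\frac{3n_j}{\sqrt h}\ \le\ \frac{3\sqrt2\,M^{1-\theta^j-\theta^{j-1}/6}}{d^{4j}}\ =\ \frac{3\sqrt2\,n_{j-1}}{d^4}\ \le\ \frac{5s}d .
$$

Abort the simulation just before the number of openings would exceed $s$. By Markov's inequality, this happens with probability at most $5/d$ under either value of $x^L$. By (E), the simulator then always reads fewer than $n_{j-1}$ input symbols. This proves (8), and so

$$
\Delta_J\le10J/d .\tag{9}
$$

**Step 4: The testing problem.** The sample space carries counting measure and consists of:

- points $(\ell,i,\omega)$, where $0\le\ell\le L$, $i$ is a position of $x^\ell$, and $\omega\subseteq\mathbb F_q$;
- one point $*$;
- points $y_1,\dots,y_M$.

For $a\in\mathbb F_q$, let $U^+_{\ell,i,a}$ be the uniform distribution on the points $(\ell,i,\omega)$ with $a\in\omega$. Let $U^-_{\ell,i,a}$ be the uniform distribution on those with $a\notin\omega$. The sum $U^+_{\ell,i,a}+U^-_{\ell,i,a}$ does not depend on $a$. Let $P^\pm_\ell$ be the average over $i$ of $U^\pm_{\ell,i,x^\ell_i}$.

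With $\eta\equiv1-2/q$, and $\delta_*$ the point mass at $*$, define

$$
G\equiv\frac1Z\Big[P^+_0+\sum_{\ell=1}^L\eta^\ell\big(P_\ell^++P_\ell^-\big)+\frac{\eta^L}2\delta_*\Big].
$$

The normalizing constant is $Z=1+2\sum_{\ell=1}^L\eta^\ell+\eta^L/2\le2L+2$. The measure $G$ depends on the words only through $x^0$.

Each rule gives one null $F_m$. For a level-$\ell$ rule with inputs $(i_1,a_1),\dots,(i_d,a_d)$ and output $(i',a')$, start from

$$
\alpha\Big[\frac1d\sum_{t=1}^dU^+_{\ell,i_t,a_t}+\eta\,U^-_{\ell+1,i',a'}\Big].\tag{10}
$$

Delete any mass on points $(0,i,\omega)$ with $x_i^0\notin\omega$. Then add mass at $y_m$ to make the total one, which is possible because $\alpha\le1/2$.

Each remaining null, of which there is at least one, is

$$
\alpha\big[U^+_{L,1,1}+\tfrac12\delta_*\big],\tag{11}
$$

again completed by mass at its own point $y_m$. Here $U^+_{L,1,1}$ refers to the single position of $x^L$ and the symbol $1$.

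Every query can be answered by reading at most $d$ symbols of $x^0$:

- The densities at $(0,i,\omega)$ depend only on $x^0_i$.
- The densities at $y_m$ depend on at most the $d$ input symbols of rule $m$. The densities at all other points are known.
- A draw from $F_m$, with its densities, requires at most those same $d$ symbols. A draw from $G$ requires at most one.

**Step 5: The bit moves the maximal power.** Write $P(\varphi)$ for $\int\varphi\,dP$, and let $v_1\equiv Z^{-1}\sum_{\ell=0}^L\eta^\ell$.

*Suppose $x^L=1$.* Let $\varphi$ have level $\alpha$. The rules in (R1) have correct inputs, so no mass is deleted from their measures (10). Averaging their size constraints gives

$$
P^+_\ell(\varphi)+\eta P^-_{\ell+1}(\varphi)\le1\qquad(0\le\ell<L).
$$

The null (11) gives $P_L^+(\varphi)+\varphi(*)/2\le1$. Therefore

$$
Z\pi(\varphi)=\sum_{\ell<L}\eta^\ell\big[P^+_\ell(\varphi)+\eta P^-_{\ell+1}(\varphi)\big]+\eta^L\big[P^+_L(\varphi)+\varphi(*)/2\big]\le\sum_{\ell=0}^L\eta^\ell .
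$$

Thus $\bar v\le v_1$.

*Suppose $x^L=0$ and the event in (R2) holds.* Let $\varphi$ reject exactly at $*$ and at the points $(\ell,i,\omega)$ with $x^\ell_i\in\omega$. Then

$$
\big(U^+_{\ell,i,a}(\varphi),\,U^-_{\ell,i,a}(\varphi)\big)=\begin{cases}(1,\,0)&\text{if }a=x_i^\ell,\\ (1/2,\,1/2)&\text{otherwise.}\end{cases}
$$

A rule with a correct output therefore has Type I error at most $\alpha$. By (R2), a rule with an incorrect output has Type I error at most

$$
\alpha\Big[\frac12+\frac1q+\frac\eta2\Big]=\alpha .
$$

Under (11), the Type I error is $\alpha(1/2+1/2)=\alpha$. So $\varphi$ has level $\alpha$, and its power is $v_1+\eta^L/(2Z)$. Since $\eta^L\ge1-2L/q\ge3/4$,

$$
\bar v-v_1\ \ge\ \frac3{16(2J+1)}\ \ge\ \frac1{16J}\ >\ 2\epsilon .
$$

**Step 6: Conclusion.** Take a procedure that estimates the maximal power at cost $N$. Build a reader of $x^0$ that runs it on the problem of Step 4. If the procedure is about to make its $\lceil n_J/d\rceil$-th query, the reader stops and answers $0$. Otherwise, it answers $\mathbf 1\{\hat v>v_1+\epsilon\}$.

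This reader inspects fewer than $n_J$ symbols. It stops early with probability at most $dN/n_J$. By Step 5, it answers $1$ with probability at most $1/3$ when $x^L=1$. When $x^L=0$, it does so with probability at least $2/3-1/M-dN/n_J$. By (9),

$$
\frac13-\frac1M-\frac{dN}{n_J}\le\frac{10J}d .
$$

For large $M$, this gives

$$
N\ge\frac{n_J}{4d}=\frac{M^{1-\theta^J}}{4d^{4J+1}}.
$$

The theorem follows because $d\le12q\ln M$. ∎

## Appendix B: Additional Lemmas

Lemmas 3 and 4 use $k$ and $\beta=1/k$ from Section 3.1.

**Lemma 3.** Let $V\ge1$, $\gamma=\beta/V$, and $c\ge1/M$. Let $T$ be an integer with $T\ge\max\{1,\ln(cM)\}/(\gamma\beta)$. Let $z_1,\dots,z_T$ be nonnegative random variables with $\mathbb E(z_t-\alpha)^2\le V$. Set $p_1=1/M$ and

$$
p_{t+1}=\min\{c,\ p_t[1+\gamma(z_t-\alpha)]\}.
$$

Then there is $\rho\ge0$, equal to zero if the cap never binds, such that

$$
\frac1T\sum_t\mathbb Ez_t\le\alpha+2\beta+\rho,\qquad\frac1T\sum_t\mathbb E[p_t(z_t-\alpha)]\ge c\rho-\frac\beta M .
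$$

*Proof.* Let $o_t\equiv(p_t[1+\gamma(z_t-\alpha)]-c)_+$ and $\rho\equiv(c\gamma T)^{-1}\sum_t\mathbb Eo_t$. Then

$$
p_{t+1}-p_t=\gamma p_t(z_t-\alpha)-o_t .
$$

Sum over $t$, take expectations, and use $p_{T+1}\ge0$ and $\gamma T\ge1/\beta$. This gives the second inequality.

If $o_t>0$ then $p_{t+1}=c$, so $\ln(p_{t+1}+o_t)\le\ln p_{t+1}+o_t/c$. Also, $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Hence

$$
\gamma(z_t-\alpha)-\gamma^2(z_t-\alpha)^2\le\ln p_{t+1}-\ln p_t+o_t/c .
$$

Summing and taking expectations,

$$
\frac1T\sum_t\mathbb Ez_t-\alpha\le\gamma V+\frac{\ln(cM)}{\gamma T}+\rho\le2\beta+\rho .\qquad∎
$$

**Lemma 4.** Let $u\le1$ and $x\ge0$, and let $Q$ be Poisson with mean $k^2x$. Then

$$
(u-x)\Pr(Q<k^2u)\ge(u-x)_+-2\beta .
$$

*Proof.* The variable $Q/k^2$ has mean $x$ and variance $\beta^2x$. If $x<u$, then

$$
(u-x)\Pr(Q\ge k^2u)\le\mathbb E|Q/k^2-x|\le\beta .
$$

If $x=u$, the claim is immediate. If $b\equiv x-u>0$, then $x\le1+b$. Chebyshev's inequality gives

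$$
b\Pr(Q<k^2u)\le\min\{b,\ \beta^2(1+b)/b\}\le2\beta .\qquad∎
$$

**Lemma 5.** In stage $j$ of Section A.4, for $M$ large, the positions of the $dB$ shares can be divided into blocks of size $h$ so that (E) holds.

*Proof.* Write $n=n_{j-1}$ and $t=\lceil n\rceil$. Independently for each $i\le d$, assign the $B$ shares with index $i$ uniformly at random to $B/h$ labeled blocks of size $h$.

Fix a collection of at most $s$ blocks. Fix also $t$ copies, and two share indices for each of them. These $2t$ shares all lie in the collection with probability at most $(sh/B)^{2t}$. This holds because different indices are assigned independently, and shares with the same index are placed without replacement.

So the probability that at least $t$ copies have two shares in the collection is at most

$$
\binom Bt d^{2t}\Big(\frac{sh}B\Big)^{2t}\le\Big(\frac{e\,d^2s^2h^2}{Bt}\Big)^t\le\Big(\frac{e\,nh^2}{d^4B}\Big)^t\le\Big(\frac{2e}{d^2}\Big)^t\le e^{-t}.
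$$

The third inequality uses $B\ge M/(2d^2h)$ and $nh^3\le M$.

There are at most $(1+dB/h)^s\le M^s$ collections. Since $s\ln M=n\ln(M)/d^3<t$, a union bound shows that some arrangement has at most $t-1<n$ such copies in every collection. ∎
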